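\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic Distributed Convex Optimization in $\Ot(\sqrt d)$ Rounds\\ and $\Ot(d^2)$ Bits per Machine, for Any Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the communication needed to minimize, to high accuracy, an average of Lipschitz convex functions on $\reals^d$ held by different machines. Cutting-plane methods do this in $\Ot(d)$ rounds, with every machine broadcasting one vector per round. We show that the same amount of communication can be packed into $\Ot(\sqrt d)$ rounds. The algorithm is deterministic, works for any number of machines, and assumes no smoothness, structure or similarity of the local functions. Its main ingredient is a multi-scale smoothing of convex functions whose regularity, unlike the parameter of a self-concordant barrier, does not deteriorate when functions are added.
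\end{abstract}

\section{Introduction}

Suppose that each of $m$ machines holds a convex function $F_i$ on a convex domain $\Xcal\subseteq\reals^d$, and that together they wish to solve
\begin{equation}\label{eq:main}
\min_{x\in\Xcal}F(x)\qquad\text{where}\qquad F(x)=\frac1m\sum_{i=1}^mF_i(x).
\end{equation}
The standard example is empirical risk minimization, with $F_i$ the average loss on the data of machine $i$. Communication has two costs: the number of rounds, each of which incurs a network delay, and the number of bits each machine must send.

Arjevani and Shamir \cite{AS15} asked how small these costs can be when local computation is free. For non-smooth functions, they showed that $\Omega(1/\epsilon)$ rounds are needed to reach accuracy $\epsilon$, under a structural assumption which keeps the iterates in a certain linear span. Their construction only needs dimension $d=O(1/\epsilon)$, and their assumption lets the machines exchange any number of vectors. At accuracy $1/d$ and below, such algorithms therefore need $\Omega(d)$ rounds however long their messages are. A cutting-plane method matches this, using $O(d\log(1/\epsilon))$ rounds with one subgradient per machine in each.

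Interior-point methods offer a partial way around this bound. If every machine builds a universal barrier for its epigraph \cite{NN94}, path following takes $\Ot(\sqrt{md})$ rounds. This has two drawbacks. The barrier parameters add up, so nothing is gained once $m\ge d$. Moreover, every round carries a $d\times d$ Hessian, so far more bits are sent than by a cutting-plane method.

In this paper we remove both drawbacks. Suppressing factors polylogarithmic in $d/\epsilon$, our results are as follows:
\begin{itemize}[leftmargin=*]
\item For any number of machines and arbitrary Lipschitz convex local functions, \eqref{eq:main} can be solved deterministically in $\Ot(\sqrt d)$ rounds, with each machine broadcasting $\Ot(d)$ vectors in total. Hence messages of $k$ vectors give a $k$-fold reduction over the rounds of a cutting-plane method, for every $k\le\sqrt d$. In particular, dropping the structural assumption of \cite{AS15} yields a quadratic saving on all convex problems at this accuracy.
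\item A randomized variant uses the same number of rounds, and all machines together broadcast $\Ot(m+d)$ vectors per round. When $m\ge d$, the average message thus has the size $\Ot(d)$ considered in \cite{AS15}.
\item Both results rest on a smoothing theorem. Any convex function can be smoothed, at the scale of a given ellipsoid, so that the variation of its Hessian is bounded in terms of that Hessian itself. These bounds survive averaging, which is why $m$ enters only through a logarithm.
\end{itemize}

\subsection*{Related Work}

The bit complexity of \eqref{eq:main} was first studied by Tsitsiklis and Luo \cite{TL87}, whose two-machine upper bound of $\Ot(d^2)$ bits uses cutting planes. Vempala, Wang and Woodruff \cite{VWW20} and Ghadiri et al.\ \cite{GLP24} treat regression and linear programming on many machines. The latter also give an $\Ot(md^2)$-bit algorithm for general convex sums, without reducing the number of rounds. Methods based on randomized smoothing \cite{DBW12,SBB18}, and parallel oracle methods such as the $\Ot(d^{1/3}\epsilon^{-2/3})$-round method of \cite{BJL19}, depend polynomially on $1/\epsilon$. We know of no published method that solves \eqref{eq:main} in $d^{1-\Omega(1)}$ rounds at accuracy $1/\mathrm{poly}(d)$ for general convex functions and arbitrary $m$, even with polynomially long messages.

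The closest work concerns structured problems. Lee and Sidford \cite{LS19} solve linear programs in $\Ot(\sqrt d)$ iterations by reweighting the constraints. Their barrier has distributed \cite{GLP24} and streaming \cite{LSZ20} implementations, and was recently extended to semidefinite programs \cite{SZ26}. Dong, Lee and Ye \cite{DLY20} ask for weighted barriers of this kind for general convex blocks. Our smoothing plays such a role for \eqref{eq:main}, without using any description of the local functions.

We borrow several ideas. The path we follow is essentially that of Gaussian variational inference \cite{CB13}. Taking a Moreau envelope and later undoing it goes back to Lasry and Lions \cite{LL86}, and a heat flow in conjugate coordinates also underlies Bass martingales \cite{BBH20}. Bounding the change of a Hessian in Frobenius norm is the idea of strong self-concordance \cite{LLV20}. The soft-maximum potential and the dyadic schedule of low-rank updates are adapted from robust interior-point methods \cite{CLS19,LV21}.

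\section{Notation and Framework}

We write $|v|$ for the Euclidean norm, and $\norm{v}_U=\sqrt{v^\top Uv}$. For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_p$ are the spectral, Frobenius and Schatten-$p$ norms, and $\inner{A,B}=\tr(A^\top B)$. The matrices $A,A'$ are always symmetric, and $Z$ is a standard Gaussian vector in $\reals^d$. For $U\succ0$, $B\succeq0$ and $\lambda>0$, define
\[
U_\lambda=(U^{-1}+I/\lambda)^{-1},\qquad N_B(A)=\sqrt{\tr\big((I+B)A^2\big)},\qquad D^3u[v,A]=\sum_{j,k,l}(\partial_{jkl}u)\,v_jA_{kl}.
\]
A function on $\reals^d$ is \emph{regular} if it is infinitely differentiable, its derivatives grow at most polynomially, and $\alpha I\preceq\nabla^2f\preceq\beta I$ for some $0<\alpha\le\beta$.

We use the model of \cite{AS15}. In each round, every machine performs arbitrary local computations and then broadcasts a message. The domain $\Xcal$ is a known closed convex subset of the unit ball, and each $F_i$ is convex and $1$-Lipschitz on $\Xcal$. Nothing else is assumed about the $F_i$. We take $d\ge2$ and $0<\epsilon\le1/2$. Message length is measured in \emph{vectors}, where a vector consists of $d$ numbers of $O(\log(d/\epsilon))$ bits each. From now on, $\Ot$ hides only factors polynomial in $\log d$ and in $\log\min\{2m,d/\epsilon\}$.

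\section{Fewer Rounds Without More Communication}

\begin{theorem}\label{thm:main}
For any number $m$ of machines, there is a deterministic algorithm which returns $\hat x\in\Xcal$ with $F(\hat x)-\min_\Xcal F\le\epsilon$ after
\[
\Ot\big(\sqrt d\,\log(1/\epsilon)\big)\ \text{rounds, with each machine broadcasting}\ \ \Ot\big(d\log(1/\epsilon)\big)\ \text{vectors in total.}
\]
\end{theorem}

The length of the messages in each round is fixed in advance and is the same for all machines. Splitting long messages over several rounds therefore gives the following.

\begin{corollary}
If each message may contain at most $k\ge1$ vectors, then $\Ot\big((\sqrt d+d/k)\log(1/\epsilon)\big)$ rounds suffice.
\end{corollary}

A few remarks are in order:
\begin{itemize}[leftmargin=*]
\item For fixed $m$, the algorithm takes $O(\sqrt d\log(d)\log(d/\epsilon))$ rounds. In general this is multiplied by $O(\log^{36}\min\{2m,d/\epsilon\})$, an exponent we have not tried to optimize. In particular, there is a bound that does not involve $m$ at all.
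\item Private constraints are covered as well. Suppose machine $i$ holds a closed convex set $\mathcal C_i$, and these sets have a common point in $\Xcal$. Taking $F_i=\dist(\cdot,\mathcal C_i)$ and accuracy $\epsilon/m$ gives a point within distance $\epsilon$ of all of them.
\item The theorem makes full use of free local computation, since the machines evaluate nested Gaussian integrals. We make no claim about running time.
\end{itemize}

The full proof appears in Appendix \ref{app:main}. We describe its two parts below.

\subsection{Smoothing the Local Functions}

A natural attempt is to replace each local function $f$ by $\E f(x+LZ)$. One then minimizes the average over $x$, and chooses $L$ so that $t$ times the average Hessian equals $(LL^\top)^{-1}$, for a growing parameter $t$. The difficulty is that Gaussian smoothing is not smooth enough in $L$. For instance, let $f(x)=\sqrt d\max\{|x'|,|x''|\}$, where $x',x''$ are the two halves of $x$. At $x=0$ and $L=I$, the smoothed Hessian is of order $1$. But the second derivative in $L$ is of order $\sqrt d$ along the unit direction which stretches one half and shrinks the other.

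A Moreau envelope removes such a kink, provided that its parameter matches the curvature of the directions involved. This curvature varies between machines, points and directions, so we go through all scales in turn. For $S,\Gamma\succ0$, let
\[
M_Su(z)=\min_x\Big\{u(x)+\tfrac12\norm{z-x}_{S^{-1}}^2\Big\},\qquad P_\Gamma u(z)=\E\,u(z+\Gamma^{1/2}Z),\qquad \Rcal_{\Gamma,S}=M_S^{-1}P_\Gamma M_S .
\]
Thus $\Rcal_{\Gamma,S}$ takes an envelope, smooths it, and undoes the envelope. Lemma \ref{lem:basic} shows that this is well defined on regular functions. Fix an integer $n\ge5$, and let $\sigma=1/(44n^2)$. Given a regular $f$, an invertible matrix $L$ and $t>0$, put $\Sigma=LL^\top$ and define
\begin{equation}\label{eq:cascade}
u_0=f,\qquad u_j=\Rcal_{\sigma^2\Sigma,\;2^{-j}t\Sigma}\,u_{j-1}\quad(1\le j\le n),\qquad \phi(\,\cdot\,;L,t)=\Rcal_{\Sigma,\;2^{-n}t\Sigma}\,u_n .
\end{equation}
We also define a normalized Hessian and a slightly truncated version of it,
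\[
H(x;L,t)=tL^\top\nabla^2\phi(x;L,t)\,L,\qquad Q(x;L,t)=\big(H^{-1}+2^{-n}I\big)^{-1}.
\]

\begin{theorem}\label{thm:smooth}
There is a number $K=O(n^6)$, $K\ge1$, such that the following holds for every regular $f$. Let $(x_s,L_s,t_s)$ be a smooth curve which at $s=0$ satisfies $\dot x=Lv$, $\dot L=LA$, $\dot t=\tau t$ and $Q\preceq2^{n-4}I$. At $s=0$, put
\[
\xi=tL^\top\tfrac{d}{ds}\nabla\phi(x_s;L_s,t_s),\qquad \gamma^2=\norm{v}_Q^2+N_Q(A)^2+\tau^2N_Q(I)^2 .
\]
Then for all $v'$ and $A'$,
\begin{equation}\label{eq:upper}
|\inner{\xi,v'}|\le\tfrac K3\,\gamma\,\norm{v'}_Q,\qquad |\inner{\dot Q,A'}|\le\tfrac K3\,\gamma\,N_Q(A').
\end{equation}
If $\tau=0$, then also
\begin{equation}\label{eq:lower}
\inner{\xi,v}+\inner{\dot Q,A}\ \ge\ \tfrac{13}{32}\tr(QA^2)-\tfrac1{16}\norm{A}_F^2 .
\end{equation}
\end{theorem}

The constant $K$ depends neither on $d$ nor on $f$. Moreover, $\gamma^2$, $\norm{v'}_Q^2$ and $N_Q(A')^2$ are affine in $Q$. By the Cauchy--Schwarz inequality, the same bounds therefore hold for an average over any number of machines. The proof appears in Appendix \ref{app:smooth}. Its idea is that stage $j$ of \eqref{eq:cascade} controls the third derivative in directions of curvature about $2^j$, while barely affecting directions of much smaller curvature, which earlier stages have already treated.

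\subsection{The Algorithm}\label{sec:alg}

Each machine first replaces $F_i$ by a regular approximation $f_i$ with condition number $\kappa=\mathrm{poly}(d/\epsilon)$. It applies \eqref{eq:cascade} with $n=\lceil\log_2(32\min\{m,\kappa\})\rceil$, obtaining $\phi_i,H_i,Q_i$. In this subsection and in Appendices \ref{app:main} and \ref{app:many}, the symbols $f,\phi,H,Q$ denote averages over the machines.

The algorithm keeps $x$ near the minimizer of $\phi(\cdot;L,t)$, and $Q$ near $I$, while $t$ grows. Let $q$ be the smallest odd integer which is at least $\log_2(2d)$, and set
\[
\delta=\frac{10^{-5}}{qK^2},\qquad r=\frac\delta K,\qquad \eta=\frac{\delta}{32K^2},\qquad \tau=\frac1{100K^2\sqrt d}.
\]
Round $k=0,1,\ldots$ starts from a state $(x_k,L_k,t_k)$ known to all machines, and proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item From the broadcast messages, all machines compute the same vector $\hat g_k$ and symmetric matrix $\hat E_k$, satisfying
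\begin{equation}\label{eq:acc}
\big|\hat g_k-t_kL_k^\top\nabla\phi(x_k;L_k,t_k)\big|\le r/8,\qquad \big\|\hat E_k-(Q(x_k;L_k,t_k)-I)\big\|\le\delta .
\end{equation}
\item If $\norm{\hat E_k}\ge1/16$, they set $A_k=-\hat E_k^{\,q}/\norm{\hat E_k^{\,q}}_F$. Otherwise $A_k=0$.
\item They update $x_{k+1}=x_k-L_k\hat g_k$, $\ L_{k+1}=L_ke^{\eta A_k}$ and $t_{k+1}=t_ke^{\eta\tau}$.
\end{enumerate}
The parameter $t$ doubles every $\Ot(\sqrt d)$ rounds, and the error decays as $1/t$. The saving in bits comes from a mismatch of norms. The algorithm needs $Q$ only in \emph{spectral} norm, whereas \eqref{eq:upper} says that it moves slowly in \emph{Frobenius} norm. The change of $Q_i$ over $\ell$ rounds can therefore be reported by a matrix of rank $\Ot(\ell^2)$.

\section{Many Machines}

When there are many machines, most of them contribute little to $Q$, and they need not describe their matrices.

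\begin{theorem}\label{thm:many}
There is a randomized algorithm with the same number of rounds as in Theorem \ref{thm:main}, such that the following holds with probability at least $1-\epsilon$. The output has error at most $\epsilon$, and in every round all machines together broadcast $m+\Ot(d\log(1/\epsilon))$ vectors.
\end{theorem}

The algorithm is that of Section \ref{sec:alg}, except that $Q$ is estimated afresh in each round by sampling eigenvectors of the $Q_i$. The proof appears in Appendix \ref{app:many}.

\section{Summary and Open Questions}

We showed that the communication of a cutting-plane method suffices to solve \eqref{eq:main} in about $\sqrt d$ rounds, deterministically and on any number of machines. We have not proved matching lower bounds, and several other questions remain. First, can the local computations be done in polynomial time? Second, a cutting-plane method applied to the epigraph formulation in $\reals^{d+m}$ broadcasts only about $m+d$ vectors over all machines, but takes about as many rounds. Can this total be attained in $\Ot(\sqrt d)$ rounds? Theorem \ref{thm:many} misses it by a factor of about $\sqrt d$. Finally, the operator $\Rcal_{\Gamma,S}$ makes sense for monotone operators, and it would be interesting to extend the results to saddle-point problems.

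\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

All functions below are built from $f$ by convex conjugation, adding or subtracting quadratics, and Gaussian convolution, and all of them are regular. By the inverse function theorem they are jointly smooth in the point and the parameters, with derivatives that grow polynomially in the point, locally uniformly in the parameters. We may therefore differentiate under expectations and integrate by parts.

Recall that $(M_Su)^*(y)=u^*(y)+\frac12\norm{y}_S^2$. The map $x\mapsto z=x+S\nabla u(x)$ is a bijection, and
\[
\nabla M_Su(z)=\nabla u(x),\qquad \nabla^2M_Su(z)=\big(\nabla^2u(x)^{-1}+S\big)^{-1}.
\]

\begin{lemma}\label{lem:basic}
Let $u$ be regular, with $\alpha I\preceq\nabla^2u\preceq\beta I$. There is a unique regular function $\bar u=\Rcal_{\Gamma,S}u$ with $M_S\bar u=P_\Gamma M_Su$, and it has the following properties.
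\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\alpha I\preceq\nabla^2\bar u\preceq\beta I$ and $u\le\bar u\le u+\frac\beta2\tr\Gamma$.
\item Given $x$, let $y=\nabla\bar u(x)$ and $z=x+Sy$. For $G\sim\mathcal N(0,\Gamma)$, let $Y=\nabla M_Su(z+G)$ and $X=z+G-SY$. Then $Y=\nabla u(X)$, $\E X=x$ and $\E Y=y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Hessian of $M_Su$ lies between $(\alpha^{-1}I+S)^{-1}$ and $(\beta^{-1}I+S)^{-1}$, and hence so does that of $P_\Gamma M_Su$. So the Hessian of $(P_\Gamma M_Su)^*-\frac12\norm{\cdot}_S^2$ lies between $\beta^{-1}I$ and $\alpha^{-1}I$, and $\bar u$ is the conjugate of this function. Convexity and smoothness give $M_Su\le P_\Gamma M_Su\le M_Su+\frac\beta2\tr\Gamma$. Conjugating twice preserves these inequalities, which proves (a). For (b), note that $y=\nabla M_S\bar u(z)=\E Y$.
\end{proof}

\paragraph{Normalization.} Suppose we replace $f$ by $t_0f(L_0\,\cdot)$ and $(x,L,t)$ by $(L_0^{-1}x,L_0^{-1}L,t/t_0)$. Then $u_j$ and $\phi$ are rescaled in the same way as $f$, and $H,Q,\xi,v,A,\tau$ are unchanged. We may thus assume that $L=I$ and $t=1$ at $s=0$. Since only first derivatives in $s$ matter, we may also take $L_s=e^{sA}$ and $t_s=e^{s\tau}$. A dot denotes the derivative in $s$ at $s=0$.

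Let $S=I/\lambda$, $U=\nabla^2u(x)$ and $R=(I+U/\lambda)^{-1}$. Then $\partial x/\partial z=R$, and $B=\nabla^2M_Su(z)=U_\lambda=\lambda(I-R)$ lies between $0$ and $\lambda I$. Write $[v]_B^2=v^\top(B-B^2/\lambda)v$, where $\lambda$ will be clear from the context. Since $B-B^2/\lambda=RUR$ and $dB=R\,(dU)\,R$,
\begin{equation}\label{eq:env}
[v]_B=\norm{Rv}_U,\qquad D^3(M_Su)(z)[v,A]=D^3u(x)[Rv,RAR].
\end{equation}
If $B$ is random, with $0\preceq B\preceq\lambda I$ and mean $\bar B$, then expanding the square gives
\begin{equation}\label{eq:var}
\E[v]_B^2+\tfrac1\lambda\E|(B-\bar B)v|^2=[v]_{\bar B}^2,
\end{equation}
and both terms on the left are nonnegative. For $1\le j\le n$, we write
\[
\chi_j=M_{2^{-j}I}\,u_{j-1},\qquad \psi_j=M_{2^{-j}I}\,u_j=P_{\sigma^2I}\,\chi_j .
\]

\begin{lemma}\label{lem:third}
Let $\lambda=2^j$ and $B=\nabla^2\psi_j(z)$. Then $|D^3\psi_j(z)[v,A]|\le\frac{20n}{\sigma}[v]_B\,N_B(A)$ for all $z,v,A$.
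\end{lemma}
\begin{proof}
Say that $\chi_j$ or $\psi_j$ \emph{has constant $C$} if it satisfies this inequality with $C$ in place of $20n$, where $\lambda=2^j$ and $B$ is its own Hessian.

First, let $B=\nabla^2\chi_j(z+\sigma Z)$, so that $\bar B=\nabla^2\psi_j(z)$. Gaussian integration by parts gives $D^3\psi_j(z)[v,A]=\sigma^{-1}\E\inner{(B-\bar B)v,AZ}$. By \eqref{eq:var},
\begin{equation}\label{eq:fresh}
|D^3\psi_j(z)[v,A]|\le\sigma^{-1}\sqrt\lambda\;[v]_{\bar B}\,\norm{A}_F .
\end{equation}
In particular, $\psi_1$ has constant $C_1=\sqrt2$.

Second, if $\chi_j$ has constant $C$, then so does $\psi_j$. This follows from $D^3\psi_j(z)=\E D^3\chi_j(z+\sigma Z)$, the Cauchy--Schwarz inequality, \eqref{eq:var}, and $\E N_B(A)^2=N_{\bar B}(A)^2$.

Third, suppose that $\psi_j$ has constant $C_j$. Both $\psi_j$ and $\chi_{j+1}$ are envelopes of $u_j$. Fix $x$ and let $U=\nabla^2u_j(x)$. Let $R,B$ correspond to $\lambda=2^j$, and $R',B'$ to $2\lambda$. By \eqref{eq:env} and \eqref{eq:fresh}, for all $v$ and $A$,
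\begin{equation}\label{eq:two}
|D^3u_j(x)[v,RAR]|\le\sigma^{-1}\norm{v}_U\min\big\{C_jN_B(A),\ \sqrt\lambda\norm{A}_F\big\}.
\end{equation}
Work in an eigenbasis of $U$, with eigenvalues $\mu_k$. Then $R'=R\Theta$, where $\Theta$ is diagonal and $1\le\Theta_{kk}\le\min\{2,1+\mu_k/(2\lambda)\}$. Also,
\[
N_B(A)^2=\sum_{k,l}\Big(1+\frac{B_{kk}+B_{ll}}2\Big)A_{kl}^2 .
\]
Split $A=A_0+A_1$, where $A_0$ keeps the entries with $\max\{\mu_k,\mu_l\}\le\lambda/n$. Since $B\preceq B'$,
\[
N_B(\Theta A_0\Theta)\le\big(1+\tfrac1{2n}\big)^2N_{B'}(A_0).
\]
Every nonzero entry of $A_1$ has an index $k$ with $\mu_k>\lambda/n$, and for this index $B'_{kk}\ge2\lambda/(3n)$. Hence
\[
\lambda\norm{\Theta A_1\Theta}_F^2\le16\lambda\norm{A_1}_F^2\le48n\,N_{B'}(A_1)^2 .
\]
Apply the first bound in \eqref{eq:two} to $\Theta A_0\Theta$, and the second to $\Theta A_1\Theta$. Since $N_{B'}(A)^2=N_{B'}(A_0)^2+N_{B'}(A_1)^2$, we get
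\[
|D^3u_j(x)[v,R'AR']|\le\sigma^{-1}C_{j+1}\norm{v}_UN_{B'}(A),\qquad\text{where}\quad C_{j+1}^2=\big(1+\tfrac1{2n}\big)^4C_j^2+48n .
\]
By \eqref{eq:env}, $\chi_{j+1}$ has constant $C_{j+1}$, and hence so does $\psi_{j+1}$. Solving the recursion gives $C_j^2\le e^2(2+48n(n-1))\le400n^2$ for all $j\le n$.
\end{proof}

The next lemma bounds the dependence of the inner stages on $(L,t)$.

\begin{lemma}\label{lem:sens}
Let $U=\nabla^2u_j(x)$ and $B=U_{2^j}$. Then $\norm{\nabla\dot u_j(x)}_{U^{-1}}\le22nj\sigma\,\big(N_B(A)+|\tau|N_B(I)\big)$.
\end{lemma}
\begin{proof}
We use induction on $j$, starting from $\dot u_0=0$. Let $\lambda=2^j$. In stage $j$ we have $\dot\Gamma=2\sigma^2A$ and $\dot S=(2A+\tau I)/\lambda$. Let $z,y,X,Y$ be as in Lemma \ref{lem:basic}(b), with $G=\sigma Z$. Let $B=\nabla^2\chi_j(z+\sigma Z)$, whose mean $\bar B$ is the matrix in the statement.

By the envelope theorem, the derivative of $M_Su(z)$ in $s$ is $\dot u(x)-\frac12y^\top\dot Sy$. Apply this to both sides of $M_Su_j=P_\Gamma M_Su_{j-1}$, and use the heat equation for the derivative in $\Gamma$. The result is
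\[
\dot u_j(x)=\E\,\dot u_{j-1}(X)-\tfrac12\E\,(Y-y)^\top\dot S\,(Y-y)+\sigma^2\inner{A,\bar B}.
\]
Regard both sides as functions of $z$, and differentiate in a direction $v$. The left side gives $\inner{\nabla\dot u_j(x),Rv}$, where $R=(I+U/\lambda)^{-1}$ and $\norm{Rv}_U=[v]_{\bar B}$. Write $\mathcal N=N_{\bar B}(A)+|\tau|N_{\bar B}(I)$. We bound the three terms on the right in absolute value.
\begin{itemize}[leftmargin=*]
\item By the induction hypothesis, \eqref{eq:env}, and the monotonicity of $U_\lambda$ in $\lambda$, the first term is at most $22n(j-1)\sigma\,\E\big[[v]_B\,(N_B(A)+|\tau|N_B(I))\big]$. By \eqref{eq:var}, this is at most $22n(j-1)\sigma[v]_{\bar B}\,\mathcal N$.
\item The second term is $|\E\inner{\dot S(Y-y),(B-\bar B)v}|$. The Gaussian Poincar\'e inequality gives $\E|\dot S(Y-y)|^2\le\sigma^2\E\norm{\dot SB}_F^2\le\sigma^2\lambda\tr(\bar B\dot S^2)$. By \eqref{eq:var}, the term is at most $\sigma[v]_{\bar B}N_{\bar B}(2A+\tau I)\le2\sigma[v]_{\bar B}\,\mathcal N$.
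\item The third term is $\sigma^2|D^3\psi_j(z)[v,A]|\le20n\sigma[v]_{\bar B}\,\mathcal N$, by Lemma \ref{lem:third}.
\end{itemize}
These bounds add up to at most $22nj\sigma\norm{Rv}_U\,\mathcal N$, and $Rv$ is an arbitrary vector.
\end{proof}

We now turn to the last stage. Let $\lambda=2^n$ and $S_s=t_sL_sL_s^\top/\lambda$. Let $y_s,z_s,X_s,Y_s$ be given by Lemma \ref{lem:basic}(b) at the point $x_s$, with $G=L_sZ$. Thus
\[
X_s=x_s+L_sZ-S_s(Y_s-y_s),\qquad Y_s=\nabla u_{n,s}(X_s),\qquad Q_s=t_sL_s^\top\E[Y_sZ^\top],
\]
where the last identity is Gaussian integration by parts. At $s=0$, let $U=\nabla^2u_n(X)$ and $B=U_\lambda=\nabla^2\psi_n(z+Z)$, so that $Q=\E B$. Then
\begin{equation}\label{eq:dotQ}
\xi=\E\dot Y,\qquad \inner{\dot Q,A'}=\tr\big(A'(A+\tau I)Q\big)+\E\inner{\dot Y,A'Z}.
\end{equation}

Lemma \ref{lem:third} is used through the following estimate. Integrating by parts,
\[
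\E\norm{A'Z}_B^2=\tr(QA'^2)+\E\,D^3\psi_n(z+Z)[A'Z,A']\le N_Q(A')^2+\tfrac{20n}{\sigma}\big(\E\norm{A'Z}_B^2\big)^{1/2}N_Q(A').
\]
Therefore, with $K_0=1+20n/\sigma=O(n^3)$,
\begin{equation}\label{eq:kink}
\big(\E\norm{A'Z}_B^2\big)^{1/2}\le K_0\,N_Q(A').
\end{equation}

Put $h=U^{-1}\nabla\dot u_n(X)$ and $h'=(2A+\tau I)(Y-y)/\lambda$, and note that $\E h'=0$. Differentiating the equations for $X_s$ and $Y_s$, and eliminating $\dot X$, gives
\begin{equation}\label{eq:lin}
U^{-1}\dot Y+\tfrac1\lambda(\dot Y-\xi)=v+AZ+h-h' .
\end{equation}
Define $\Ecal^2=\E\norm{\dot Y}_{U^{-1}}^2+\frac1\lambda\E|\dot Y-\xi|^2$ and $\rho^2=\E\norm{h}_U^2+\lambda\E|h'|^2$. Take the inner product of \eqref{eq:lin} with $\dot Y$, and then take expectations. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
\E\inner{\dot Y,v+AZ}\ge\Ecal^2-\Ecal\rho .
\end{equation}

To bound $\rho$, note that Lemma \ref{lem:sens} and the choice of $\sigma$ give $\E\norm{h}_U^2\le\frac14(N_Q(A)+|\tau|N_Q(I))^2$. For $h'$, we use the inequality $\mathrm{Var}\,g(Z)\le\frac12\E|\nabla g|^2+\frac12|\E\nabla g|^2$, which is immediate from the Hermite expansion of $g$. With $C=2A+\tau I$, the bounds $B\preceq\lambda I$ and $Q\preceq\lambda I/16$ give
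\[
\lambda\E|h'|^2\le\tfrac1{2\lambda}\big(\E\norm{CB}_F^2+\norm{CQ}_F^2\big)\le\tfrac{17}{32}\tr(QC^2).
\]
Hence $\rho=O(\gamma)$ in general, and $\rho^2\le\frac14\norm{A}_F^2+\frac{19}8\tr(QA^2)$ when $\tau=0$. In the latter case, \eqref{eq:dotQ} and \eqref{eq:energy} yield
\[
\inner{\xi,v}+\inner{\dot Q,A}=\tr(QA^2)+\E\inner{\dot Y,v+AZ}\ge\tr(QA^2)-\rho^2/4,
\]
which gives \eqref{eq:lower}.

It remains to prove \eqref{eq:upper}. Since $B^{-1}=U^{-1}+I/\lambda$, we have $\E\norm{\dot Y}_{B^{-1}}^2=\Ecal^2+|\xi|^2/\lambda$. By the Cauchy--Schwarz inequality, $|\xi|^2\le\norm{Q}\,\E\norm{\dot Y}_{B^{-1}}^2$. Since $\norm{Q}\le\lambda/16$, it follows that $\E\norm{\dot Y}_{B^{-1}}^2\le2\Ecal^2$. Together with \eqref{eq:kink}, this gives
\begin{equation}\label{eq:dual}
|\E\inner{\dot Y,v'+A'Z}|\le\sqrt2\,\Ecal\,\big(\norm{v'}_Q+K_0N_Q(A')\big)\qquad\text{for all }v',A'.
\end{equation}
Taking $(v',A')=(v,A)$ and comparing with \eqref{eq:energy} shows that $\Ecal=O(K_0\gamma)$. Finally, $|\tr(A'(A+\tau I)Q)|\le N_Q(A')N_Q(A+\tau I)\le2\gamma N_Q(A')$. So \eqref{eq:dotQ} and \eqref{eq:dual} give \eqref{eq:upper}, with $K=O(K_0^2)$. \qed

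\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Reduction to regular functions.} Let
\[
g_i(x)=\min_{w\in\Xcal}\{F_i(w)+|x-w|\}+\dist(x,\Xcal).
\]
This function is convex and $2$-Lipschitz on $\reals^d$, and equals $F_i$ on $\Xcal$. It satisfies $F_i(\Pi x)\le g_i(x)$, where $\Pi$ is the projection onto $\Xcal$. Put
\[
f_i(x)=\E\,g_i(x+\omega Z)+\tfrac\alpha2|x|^2,\qquad \omega=\frac{\epsilon}{8\sqrt d},\quad\alpha=\frac\epsilon2,\quad\beta=\alpha+\frac2\omega,\quad\kappa=\frac\beta\alpha .
\]
Then $f_i$ is regular, with $\alpha I\preceq\nabla^2f_i\preceq\beta I$. Moreover, $f_i\ge g_i$ and $\min f\le\min_\Xcal F+\epsilon/2$. So it suffices to find $x$ with $f(x)\le\min f+\epsilon/2$, and to return $\Pi x$.

We also have $|\nabla f_i(x)-\alpha x|\le2$ for all $x$. By Lemma \ref{lem:basic}(b), every function in the sequence \eqref{eq:cascade} inherits this bound.

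\paragraph{Averaged estimates.} Call a state $(x,L,t)$ \emph{balanced} if $\frac12I\preceq Q\preceq2I$. We always have $Q_i\preceq mQ$. By Lemma \ref{lem:basic}(a), $H_i\preceq\kappa H_{i'}$ for all $i,i'$, so $Q_i\preceq\kappa Q_{i'}$ and hence $Q_i\preceq\kappa Q$. At a balanced state, the choice of $n$ therefore gives $Q_i\preceq2^{n-4}I$ for every $i$. So Theorem \ref{thm:smooth} applies to every machine, and
\begin{equation}\label{eq:HQ}
Q\preceq H\preceq\tfrac{16}{15}Q .
\end{equation}
Define the \emph{speed} $a$ of a curve of states, with $v,A,\tau$ as in Theorem \ref{thm:smooth}, by $a^2=|v|^2+\norm{A}_F^2+d\tau^2$. At a balanced state, $\frac1m\sum_i\gamma_i^2\le3a^2$. Averaging \eqref{eq:upper} then gives
\begin{equation}\label{eq:avg}
|\xi|\le Ka,\qquad\norm{\dot Q}_F\le Ka,
\end{equation}
where $\xi$ now refers to the average function $\phi$.

Let $c(L,t)$ be the minimizer of $\phi(\cdot;L,t)$, which depends smoothly on $(L,t)$. Let $E(L,t)=Q(c(L,t);L,t)-I$. Suppose that $\norm{E}\le1/2$, and consider the curve $L_s=Le^{sA}$, $t_s=te^{s\tau}$, $x_s=c(L_s,t_s)$. Put $a_0^2=\norm{A}_F^2+d\tau^2$. Along this curve $0=\xi=Hv+\xi_0$, where $\xi_0$ is the value of $\xi$ when $x$ is held fixed. Since $|\xi_0|\le Ka_0$ and $H\succeq\frac12I$, we get
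\begin{equation}\label{eq:center}
|L^{-1}\dot c|\le2Ka_0,\qquad\norm{\dot E}_F\le3K^2a_0,\qquad\inner{\dot E,A}\ge\tfrac18\norm{A}_F^2-3K^2\sqrt d\,|\tau|\,\norm{A}_F .
\end{equation}
For the last inequality, note that $\dot E$ is linear in $(A,\tau)$. The part due to $A$ is bounded by averaging \eqref{eq:lower}, with $\xi=0$ and $Q\succeq\frac12I$. The part due to $\tau$ is bounded by the second inequality in \eqref{eq:center}.

\paragraph{The invariant.} Write $c_k=c(L_k,t_k)$ and $E_k=E(L_k,t_k)$. Start from
\[
x_0=0,\qquad L_0=\frac{2}{\alpha r}I,\qquad t_0=\frac{\alpha r^2}4 .
\]

\begin{lemma}\label{lem:inv}
If \eqref{eq:acc} holds in all rounds before $k$, then $|L_k^{-1}(x_k-c_k)|\le r$ and $\norm{E_k}_{q+1}\le1/4$. Moreover, consecutive states up to round $k$ are joined by piecewise smooth paths of balanced states, each of length at most $3r$.
\end{lemma}
\begin{proof}
For $k=0$, normalize as in Appendix \ref{app:smooth}. The bound $|\nabla u(x)-\alpha x|\le2$ becomes $|\nabla u(x)-x|\le r$. This gives $|L_0^{-1}c_0|\le r$. It also gives $|Y-X|\le r$ in the last stage of each machine, where $X=z+Z-2^{-n}Y$. Hence
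\[
\norm{(1+2^{-n})Q_i-I}=\norm{\E[(Y-X)Z^\top]}\le r .
\]
So $\norm{E_0}\le r+2^{-n}\le1/8$. Since $d^{1/q}\le2$, we get $\norm{E_0}_{q+1}\le1/4$.

Now assume the claim for $k$, and that \eqref{eq:acc} holds in round $k$. By \eqref{eq:avg} and continuity, on the ellipsoid $\{x:|L_k^{-1}(x-c_k)|\le r\}$ we have
\[
\norm{Q(x;L_k,t_k)-I-E_k}_F\le Kr=\delta .
\]
In particular, $\norm{\hat E_k-E_k}\le2\delta$. By \eqref{eq:HQ}, $\norm{H-I}\le1/2$ on this ellipsoid. An exact gradient step would therefore halve the distance to $c_k$, so $|L_k^{-1}(x_{k+1}-c_k)|\le r/2+r/8$.

Next, follow $(L_ke^{sA_k},t_ke^{s\tau})$ for $0\le s\le\eta$, and let $E_{(s)}$ be the value of $E$ along the way. Here $a_0\le2$. By \eqref{eq:center} and continuity, $\norm{E_{(s)}-E_k}_F\le6K^2\eta\le\delta$, so \eqref{eq:center} remains valid throughout. Since $4K\eta=r/8$,
\[
|L_{k+1}^{-1}(x_{k+1}-c_{k+1})|\le e^{\eta}(5r/8+r/8)\le r .
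\]
We also have $\norm{E_{(s)}-\hat E_k}\le3\delta$. If $A_k=0$, this gives $\norm{E_{k+1}}\le1/16+3\delta\le1/8$, and so $\norm{E_{k+1}}_{q+1}\le1/4$. Otherwise,
\[
\norm{E_{(s)}-\hat E_k}_{2q}\le6\delta\le96\delta\,\norm{\hat E_k}_{2q}.
\]
Expand the power $E_{(s)}^q$ around $\hat E_k$, and apply H\"older's inequality for Schatten norms. Since $\norm{\hat E_k}_{2q}^q=\norm{\hat E_k^{\,q}}_F$, we get
\[
\norm{E_{(s)}^q-\hat E_k^{\,q}}_F\le\big((1+96\delta)^q-1\big)\norm{\hat E_k^{\,q}}_F\le200q\delta\,\norm{\hat E_k^{\,q}}_F .
\]
Recall that $\hat E_k^{\,q}=-\norm{\hat E_k^{\,q}}_FA_k$. By \eqref{eq:center},
\[
\frac1{q+1}\frac d{ds}\tr E_{(s)}^{q+1}=\inner{E_{(s)}^q,\dot E_{(s)}}\le\norm{\hat E_k^{\,q}}_F\Big(-\frac18+\frac3{100}+200q\delta\cdot6K^2\Big)<0 .
\]
Since $q+1$ is even, $\norm{E_{k+1}}_{q+1}\le\norm{E_k}_{q+1}\le1/4$.

Finally, join the two states by first moving $x_k$ to $x_{k+1}$ along a segment, and then moving $(L,t)$ as above with $x$ fixed. The length of this path is at most $2r+2\eta\le3r$. By \eqref{eq:avg} and continuity, $Q$ changes by at most $3\delta$ along it, so the path stays balanced.
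\end{proof}

\paragraph{Accuracy and number of rounds.} Let $T$ be the first index with $t_T\ge6\kappa d/\epsilon$. Since $n=O(\log(d/\epsilon))$,
\[
T=O\Big(\frac{\log(d/\epsilon)}{\eta\tau}\Big)=O\big(n^{36}\sqrt d\,\log(d)\log(d/\epsilon)\big).
\]
At a balanced state, $\alpha tL^\top L\preceq H\preceq3I$, so $\norm{L}^2\le3/(\alpha t)$. By Lemma \ref{lem:basic}(a), $f\le\phi\le f+\frac\beta2(1+n\sigma^2)d\norm{L}^2$. Therefore, with $\phi=\phi(\cdot;L_T,t_T)$,
\[
f(x_T)\le\phi(x_T)\le\phi(c_T)+\tfrac\beta2r^2\norm{L_T}^2\le\min f+\beta d\norm{L_T}^2\le\min f+\frac{3\kappa d}{t_T}\le\min f+\frac\epsilon2 .
\]

\paragraph{The messages.} It remains to achieve \eqref{eq:acc}. In every round, machine $i$ broadcasts $t_kL_k^\top\nabla\phi_i(x_k;L_k,t_k)$, rounded to accuracy $r/8$, and $\hat g_k$ is the average of these vectors. For the matrices, write $Q_{i,k}=Q_i(x_k;L_k,t_k)$. We use the following lemma.

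\begin{lemma}\label{lem:rank}
Suppose \eqref{eq:acc} holds in all rounds before $k$, and let $1\le\ell\le k$ and $\nu\ge1$ be integers. Each machine $i$ can compute a matrix $C_i$ of rank at most $\nu$ such that
\[
\Big\|\frac1m\sum_{i=1}^m\Big(Q_{i,k}-Q_{i,k-\ell}-\frac{C_i+C_i^\top}2\Big)\Big\|\le\frac{3\delta\ell}{\sqrt\nu}.
\]
\end{lemma}
\begin{proof}
Concatenate the paths from Lemma \ref{lem:inv} between rounds $k-\ell$ and $k$, and traverse the result in time $\ell$ with speed at most $3r$. All machines know this path. Let $b_i^2$ and $V_i$ be the time averages of $(K\gamma_i/3)^2$ and $I+Q_i$ along it. The path is balanced, so
\[
\frac1m\sum_ib_i^2\le3K^2r^2=3\delta^2,\qquad\frac1m\sum_iV_i\preceq3I .
\]
Let $\Delta_i=Q_{i,k}-Q_{i,k-\ell}$. Integrating \eqref{eq:upper} and using the Cauchy--Schwarz inequality, we get $|\inner{\Delta_i,A'}|\le\ell b_i\norm{V_i^{1/2}A'}_F$ for all symmetric $A'$. By the Riesz representation theorem, there is a matrix $G_i$ with $\norm{G_i}_F\le\ell b_i$, such that $\Delta_i$ is the symmetric part of $V_i^{1/2}G_i$.

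Let $G_i'$ be the best rank-$\nu$ approximation of $G_i$, so that $\norm{G_i-G_i'}\le\ell b_i/\sqrt\nu$. Put $C_i=V_i^{1/2}G_i'$. For any unit vector $w$,
\[
\Big|\frac1m\sum_iw^\top(\Delta_i-C_i)w\Big|\le\frac{\ell}{\sqrt\nu}\cdot\frac1m\sum_ib_i\norm{w}_{V_i}\le\frac{3\delta\ell}{\sqrt\nu}.\qedhere
\]
\end{proof}

Let $J=\lceil\log_2\sqrt d\,\rceil$. If $2^J$ divides $k$, each machine broadcasts $Q_{i,k}$ in full, and $\hat E_k+I$ is the average of these matrices. Otherwise, let $\ell$ be the largest power of two dividing $k$, and let $\nu=36\ell^2J^2$. Each machine broadcasts $C_i$ as $2\nu$ vectors, and all machines set
\[
\hat E_k=\hat E_{k-\ell}+\frac1m\sum_i\frac{C_i+C_i^\top}2 .
\]
Each $\hat E_k$ is obtained from one full report and at most $J$ updates, and each update has error at most $\delta/(2J)$. Round all matrices so that each is accurate to within $\delta/(2J+2)$ in spectral norm. Then \eqref{eq:acc} holds in round $k$, and by induction it holds in every round.

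The transmitted numbers have magnitude at most $\mathrm{poly}(d/\epsilon)$. Indeed, $t_k$, $1/t_k$, $\norm{L_k}$ and $\norm{Q_i}\le2^n$ are all polynomially bounded, while $|c_k|\le2/\alpha$ and $|\nabla\phi_i(x)|\le2+\alpha|x|$. So $O(\log(d/\epsilon))$ bits per number suffice. In $2^J=\Theta(\sqrt d)$ consecutive rounds, each machine sends
\[
2^J+d+\sum_{j<J}2^{J-j-1}\cdot72\cdot4^jJ^2=O(d\log^2d)
\]
vectors. Over all $T$ rounds, this is $O(T\sqrt d\log^2d)=\Ot(d\log(1/\epsilon))$ vectors. \qed

\subsection{Proof of Theorem \ref{thm:many}}\label{app:many}

We change only the way $\hat E_k$ is computed. Let $\zeta=\delta^2/(20\ln(4dT/\epsilon))$. In each round, machine $i$ computes an orthonormal eigendecomposition of $Q_{i,k}/m$. Independently for each eigenpair $(\theta,w)$, it broadcasts $\sqrt{\theta/p}\;w$ with probability $p=\min\{1,\theta/\zeta\}$. The estimate $\hat E_k+I$ is the sum of the outer products of the broadcast vectors.

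Condition on the past, and suppose that \eqref{eq:acc} has held so far, so that $Q\preceq2I$. The estimation error is a sum of independent, centered, symmetric matrices. Each has norm at most $\zeta$, and their second moments sum to at most $\zeta Q\preceq2\zeta I$. The matrix Bernstein inequality \cite{Tro12} states that if the summands have norm at most $b$, and their summed second moments have norm at most $V$, then the norm of the sum exceeds $u$ with probability at most $2d\exp(-u^2/(2V+2bu/3))$. So the error exceeds $\delta/2$ with probability at most $2d\exp(-\delta^2/(20\zeta))=\epsilon/(2T)$.

The expected number of broadcast eigenvectors is at most $\tr(Q)/\zeta\le2d/\zeta$. By a Chernoff bound, their number exceeds $4d/\zeta=\Ot(d\log(1/\epsilon))$ with probability at most $e^{-2d/(3\zeta)}\le\epsilon/(2T)$. When it does not, rounding to $O(\log(d/\epsilon))$ bits per coordinate adds an error of at most $\delta/2$. A union bound over the $T$ rounds shows that, with probability at least $1-\epsilon$, both \eqref{eq:acc} and the communication bound hold throughout. Lemma \ref{lem:inv} and the accuracy bound of Appendix \ref{app:main} then apply unchanged. \qed

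\end{document}
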